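# Dimension-Independent Exponents for Certifying the Weighted Volume of a Fixed Formula under Weighted $L^s$ Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Albarghouthi, D'Antoni, Drews and Nori bound the probability of a formula of real arithmetic whose $n$ variables are independent and are known only through their distribution functions. They prove that their bounds converge, but give no rate. We show that their method can require $\Omega(\varepsilon^{-(n-1)})$ steps to reach error $\varepsilon$, and we remove the dimension from the exponent.

Fix a formula with rational coefficients and a number $\delta>0$. We give deterministic algorithms that are sound and convergent for all densities, and that take time (*i*) $O(\varepsilon^{-4-\delta})$ for an arbitrary formula, if the densities satisfy a weighted $L^2$ condition, and (*ii*) $O(\varepsilon^{-1-\delta})$ for a linear formula, if they satisfy a weighted $L^s$ condition for some $s>1$. Bounded densities with finite variance satisfy both conditions. The exponent in (*ii*) is optimal up to $\delta$. The hidden constants depend on the formula, on $\delta$, and on the integrability bounds.

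## 1 Introduction

Many questions about a decision-making program, including whether it treats two groups fairly, are inequalities between probabilities of its outcomes. For a loop-free program, each such probability is a *weighted volume*
$$\operatorname{vol}(\varphi,\mathcal D)=\int_\varphi p_1(x_1)\cdots p_n(x_n)\,dx ,$$
where $\varphi$ is a formula over the reals and $\mathcal D=(p_1,\dots,p_n)$ lists the densities sampled by the program. A proof of the inequality needs bounds on these integrals that hold with certainty.

***Convergence without a rate.*** Albarghouthi, D'Antoni, Drews and Nori [1] obtain such bounds by packing disjoint hyperrectangles into $\varphi$ and into its complement. Their main theorem [1, Theorem 3] says that the packed weight tends to $\operatorname{vol}(\varphi,\mathcal D)$. It covers every formula of the theory of real closed fields, and it needs only the cumulative distribution functions (CDFs) of the densities.

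The theorem does not say how long one must wait. In fact, for one linear inequality in $n$ Gaussian variables, every packing with error $\varepsilon$ can need $\Omega(\varepsilon^{-(n-1)})$ hyperrectangles (Theorem 3). Random sampling needs only $O(\varepsilon^{-2})$ points in any dimension, but its answer may be wrong. We ask whether bounds that are never wrong can also be computed with an exponent that does not depend on the formula.

***Contributions.*** Call a density $p$ *$s$-integrable*, for $1<s\le2$, if $\int p(x)^s(1+|x|)^{2s-2}\,dx<\infty$. This condition involves no smoothness. For a fixed formula with rational coefficients and a fixed $\delta>0$, we prove the following.

- For any formula and any densities, a deterministic algorithm encloses the weighted volume in an interval of length $\varepsilon$. On $2$-integrable densities it takes time $O(\varepsilon^{-4-\delta})$, whatever the dimension, the degrees, the number of atoms and the quantifiers. On $s$-integrable densities the exponent is $(4+\delta)s/(2s-2)$. (Section 4)
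- For linear formulas, and more generally for separable polynomial ones, the time is $O(\varepsilon^{-1-\delta})$ on $s$-integrable densities, for every $s>1$. Linear formulas include the decision trees, support vector machines and neural networks studied in [1]. (Section 5)
- Every sound deterministic algorithm needs $1/\varepsilon-1$ CDF queries already for the formula $x_1\le x_2$. The optimal exponent for linear formulas is therefore $1$. (Section 6)

To our knowledge, these are the first deterministic bounds in the CDF model whose exponents are independent of the formula, even for the class of linear formulas. They are asymptotic results. The constants may grow very quickly with the formula, and we have not implemented the algorithms. The exponent $4$ is below $n-1$ only when $n\ge6$, and we do not claim that it is optimal.

## 2 Overview and Illustration

Consider a classifier with ten independent features whose densities are bounded and have finite variance. Even if its decision boundary is a hyperplane, packing can take order $\varepsilon^{-9}$ steps, because it must follow the boundary at resolution $\varepsilon$. Our algorithms take about $\varepsilon^{-1}$ steps if the boundary is piecewise linear, and about $\varepsilon^{-4}$ steps if it is piecewise algebraic.

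***Signed hyperrectangles.*** We let hyperrectangles overlap, cross the boundary and carry weights of either sign, so that their errors can cancel. Variables are integrated out one at a time. At each stage, about $\varepsilon^{-2}$ weighted hyperrectangles represent the partial integral as a function of the remaining variables.

***Certifying the cancellation.*** The effect of an error depends on the densities of the remaining variables, so evaluating it looks as hard as the original problem. We instead control its $L^2$ norm under *Lebesgue* measure. By Cauchy–Schwarz, this bounds its effect under every square-integrable density. The squared norm is a sum of unweighted volumes indexed by pairs of hyperrectangles, and unweighted volumes are cheap. There are about $\varepsilon^{-4}$ pairs.

***Linear formulas.*** After discretization, the probability of a linear formula is a short combination of probabilities $\Pr[Z=0]$, where $Z$ is a sum of independent integers. A fast convolution gives $\Pr[M\text{ divides }Z]$, which can only overestimate $\Pr[Z=0]$. We can therefore tell which of two moduli is better without knowing the answer.

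## 3 Formulas, Densities and Enclosures

***Model.*** Throughout, $\varphi$ is a fixed first-order formula over the reals with rational coefficients and free variables $x_1,\dots,x_n$. We identify it with the subset of $\mathbb R^n$ that it defines.

The density $p_i$ is available only through an oracle for its CDF $F_i$. Given a rational $x$ and an integer $t\ge1$, the oracle returns an $O(t)$-bit rational within $2^{-t}$ of $F_i(x)$. Time is the number of bit operations on a random-access machine, including writing queries and reading answers. We take $\varepsilon\le 1/2$ to be a power of two.

**Definition 1 (Enclosure).** An *$\varepsilon$-enclosure* is an interval with rational endpoints and length at most $\varepsilon$ that contains $\operatorname{vol}(\varphi,\mathcal D)$.

**Definition 2 (Integrability).** Let $1<s\le2$. We say that $\mathcal D$ is *$s$-integrable with bound $A$* if
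$$\int_{\mathbb R}p_i(x)^s(1+|x|)^{2s-2}\,dx\le A\qquad(1\le i\le n).$$

Bounded densities with finite variance are $2$-integrable, as is the Cauchy density. Every Gamma, Beta and Pareto density is $s$-integrable for some $s>1$. Our algorithms are told neither $s$ nor $A$.

***Moving to the cube.*** The map
$$\tau(x)=\frac12+\frac{x}{2(1+|x|)}$$
is an increasing semialgebraic bijection from $\mathbb R$ to $(0,1)$. Let $S\subseteq(0,1)^n$ be the coordinatewise image of $\varphi$, and let $q_i$ be the density of $\tau(x_i)$. Then $\operatorname{vol}(\varphi,\mathcal D)=\int_S\prod_i q_i$. Since $\tau'(x)=\frac12(1+|x|)^{-2}$, Definition 2 says that $\|q_i\|_s^s\le2^{s-1}A$.

Fix an integer $c\ge1$ such that every axis-parallel line meets $\varphi$, and also $S$, in a set with at most $c$ boundary points. One may take two more than the sum of the degrees in a quantifier-free form of $\varphi$.

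**Lemma 1 (Perturbing the marginals).** *If the corresponding marginal CDFs of two product probability measures differ by at most $\eta$ everywhere, then their values on $\varphi$ differ by at most $2cn\eta$. The same holds for $S$.*

All proofs are in Appendix A.

## 4 Volume Computation with Signed Hyperrectangles

### 4.1 Unweighted volumes

Write $\lambda$ for Lebesgue measure. Our basic subroutine follows from the Yomdin–Gromov parametrization theorem.

**Lemma 2 (Unweighted volumes).** *Fix $\delta>0$ and a semialgebraic family $(X_t)$ of subsets of $[0,1]^k$, defined over $\mathbb Q$. Given a rational parameter vector $t$ of bit length $\ell$ and $\theta\in(0,1/2)$, one can deterministically compute $\lambda(X_t)$ to within $\theta$ in time $O(\theta^{-\delta}\ell^{O(1)})$.*

### 4.2 Eliminating one variable

Let $N=2^L$ with $L\ge1$. An *interval of depth* $l$, for $0\le l\le L$, is a set $[a2^{-l},(a+1)2^{-l})\subseteq[0,1)$ with $a$ an integer. These intervals form a binary tree whose leaves have depth $L$.

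A *grid function* is a function $f:[0,1)\to\{0,\dots,N\}$ that is constant on each leaf. We write $f_I$ for its average on $I$. Unsubscripted norms and inner products are those of $L^2$ on the relevant unit cube.

**Definition 3 (Signed hyperrectangles).** An *$i$-box* $R$ is a product of $i$ intervals. Its *profile* is
$$\psi_R(z)=\frac1{|R|}\int_R\mathbf 1_S(v,z)\,dv,\qquad z\in[0,1)^{n-i}.$$
The unique $0$-box has profile $\mathbf 1_S$. An *$i$-list* is a sequence $(w_j,R_j)_{j\le m}$ of rational weights and $i$-boxes. It *represents* the function $G=\sum_jw_j\psi_{R_j}$, and its *energy* is $E=\sum_jw_j^2$.

Suppose that $i<n$ and write $z=(x,y)$, where $x$ is the next variable. For a nonzero grid function $f$, put
$$(T_fG)(y)=\int_0^1f(x)G(x,y)\,dx .$$
Cauchy–Schwarz gives $\|T_fG\|\le\|f\|\,\|G\|$.

We could represent $T_fG$ exactly by replacing each box with $N$ boxes. To keep the list short, we instead send each box down a single path of the tree.

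***Paths.*** Let $I$ have depth $l$, and let $I_0\supset\dots\supset I_l=I$ be the path to it from the root. Define
$$\rho_{R,I}(x,y)=2^l\,\mathbf 1_I(x)\big(\psi_R(x,y)-\psi_{R\times I}(y)\big),$$
$$h_{R,I}(x,y)=\psi_{R\times I_0}(y)+\sum_{t=1}^l2^t\,\mathbf 1_{I_t}(x)\big(\psi_{R\times I_t}(y)-\psi_{R\times I_{t-1}}(y)\big)+\rho_{R,I}(x,y).$$
At the root, $h_{R,I}=\psi_R$. We will see that $h_{R,I}$ is the average of its values at the two children of $I$. At a leaf, $T_fh_{R,I}$ is a combination of only $L+1$ profiles.

**Example 1.** Let $S=\{x\le y\}$ in the unit square, and let $R$ be the $0$-box. For either half $J$ of $[0,1)$,
$$h_{R,J}(x,y)=y+2\cdot\mathbf 1_J(x)\big(\mathbf 1_S(x,y)-y\big).$$
Outside $J$ this no longer depends on $x$. The two choices of $J$ average to $\mathbf 1_S$. ∎

***Choosing the paths.*** Two quantities guide the choice. The first measures how much of the boundary lies over $I$. With $S_{v,y}=\{x:(v,x,y)\in S\}$, it is
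$$b_R(I)=\frac1{|R|\,|I|}\int_R\int\#\big(I\cap\partial S_{v,y}\big)\,dy\,dv .$$
The second predicts the new energy. For a leaf $I$, with the convention $f_{I_{L+1}}=0$, it is
$$e(I)=\|f\|^{-2}\sum_{t=0}^L\big(f_{I_t}-f_{I_{t+1}}\big)^2 .$$
For any other interval, $e(I)$ is the average of $e$ over its two children.

The procedure Eliminate keeps an interval $I^j$, of depth $l_j$, for each entry of the list. It uses the error $D$ and the potential $\Phi$ given by
$$D=\sum_jw_j\big(h_{R_j,I^j}-\psi_{R_j}\big),\qquad
\Phi=\|D\|^2+\sum_jw_j^2\Big((L-l_j)\,b_{R_j}(I^j)+cL\,e(I^j)\Big).$$

> **Eliminate**$\big((w_j,R_j)_{j\le m},\,f\big)$
>
> 1. Set every $I^j$ to $[0,1)$.
> 2. While some $I^j$ is not a leaf, consider the two values of $\Phi$ obtained by moving it to a child. Compute their difference to within $cE/m$, and move to the child that appears to give the smaller value.
> 3. Return the entries $\big(w_j(f_{I^j_t}-f_{I^j_{t+1}}),\ R_j\times I^j_t\big)$ for $j\le m$ and $0\le t\le L$.

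**Lemma 3 (Elimination).** *Let $f$ be a nonzero grid function, and let an $i$-list of length $m$ and energy $E$ represent $G$, where $i<n$. Then Eliminate returns an $(i+1)$-list of length $m(L+1)$ whose energy $E'$ and represented function $G'$ satisfy*
$$E'\le4\|f\|^2E,\qquad \|G'-T_fG\|\le2\|f\|\sqrt{cLE}.$$
*If the weights are dyadic rationals with $O(\log(mN))$ bits, then so are the new weights. In that case, for any fixed $\delta>0$, the procedure can be run in time $O((m^2+N)(mN)^\delta)$.*

### 4.3 The algorithm and its rate of convergence

> **SignedVol**$(\varepsilon)$
>
> 1. *Discretize.* For $N=2,4,8,\dots$, do the following for each $i$. Query $F_i(\tau^{-1}(a/N))$ to within $1/(2N)$ for $0<a<N$. Round to the nearest multiple of $1/N$, clip to $[0,1]$, and take running maxima. Call the results $\tilde F_{i,a}$, and set $\tilde F_{i,0}=0$ and $\tilde F_{i,N}=1$. Let $f_i$ equal $N(\tilde F_{i,a+1}-\tilde F_{i,a})$ on $[a/N,(a+1)/N)$. Stop at the first $N=2^L$ for which
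> $$(1+\max f_i)/N\le\varepsilon/(8cn)\quad\text{for all }i.$$
> 2. *Split.* Write $f_i=\sum_{t=0}^Lf_{i,t}$, where $f_{i,t}=f_i\cdot\mathbf 1[2^t\le f_i<2^{t+1}]$. Set $\theta=\varepsilon/(4(L+1)^n)$.
> 3. *Integrate.* For each choice $g_i=f_{i,t_i}$ of one piece per variable, estimate $\int_Sg$, where $g(u)=\prod_ig_i(u_i)$.
>    - If $\int g\le\theta$, use the estimate $0$.
>    - Otherwise let $m_0\ge1$ be the least power of two with $m_0\ge4^{n+2}cL\|g\|^2/\theta^2$. Start from $m_0$ copies of the $0$-box, each of weight $1/m_0$. Apply Eliminate with $g_1,\dots,g_n$ in turn. The final list represents the number $\sum_jw_j\lambda(S\cap R_j)/|R_j|$. Compute it to within $\theta/2$.
> 4. *Sum.* Return the interval of length $\varepsilon$ centered at the sum of the estimates.

**Theorem 1 (Convergence rate for arbitrary formulas).** *Fix a formula $\varphi$ with rational coefficients and $\delta>0$. SignedVol can be implemented so that the following hold.*

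*(a) For all densities $\mathcal D$, it halts and returns an $\varepsilon$-enclosure.*

*(b) If $\mathcal D$ is $s$-integrable with bound $A$, it takes time*
$$O\big(\varepsilon^{-(4+\delta)\kappa}\big),\qquad\kappa=\frac{s}{2s-2}.$$
*For $s=2$ this is $O(\varepsilon^{-4-\delta})$. The constant depends only on $\varphi,\delta,s$ and $A$.*

Run the algorithm for $\varepsilon=\frac12,\frac14,\dots$ and intersect the results. By (a), this gives monotone lower and upper bounds that converge for all densities, which is the guarantee of [1]. By (b), on $2$-integrable densities the gap after time $T$ is $O(T^{-1/(4+\delta)})$.

## 5 Linear and Separable Formulas

**Definition 4 (Separable formula).** A formula is *separable* if it is equivalent to a Boolean combination of inequalities $P_1(x_1)+\dots+P_n(x_n)\ge0$, where the $P_i$ are univariate polynomials with rational coefficients.

By quantifier elimination, every formula of linear real arithmetic with rational coefficients is separable.

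The algorithm for such formulas has three steps. It replaces each density by $O(1/\varepsilon)$ equally likely quantiles. It then splits each inequality into a few equations between binary prefixes, as in [24]. Finally, it estimates the probability of each resulting system of equations by the following lemma, which adapts the greedy construction of a modulus from [7, 13].

**Lemma 4 (Probability of an equation).** *Fix $n$ and an integer $r\ge1$. Let $Z=Z_1+\dots+Z_n$, where the $Z_i$ are independent and each is uniform on a given list of $N$ integers. Suppose that $\sum_i|Z_i|<2^B$ always holds, where $B\ge1$. For $\eta\in(0,1/2)$, one can deterministically compute $\Pr[Z=0]$ to within $\eta$ in time*
$$(N+\eta^{-1})\,\eta^{-1/r}\,\big(B+\log(N/\eta)\big)^{O(1)}.$$

**Theorem 2 (Convergence rate for separable formulas).** *Fix a separable formula $\varphi$ and $\delta>0$. There is a deterministic algorithm that halts with an $\varepsilon$-enclosure for all densities $\mathcal D$. If $\mathcal D$ is $s$-integrable with bound $A$ for some $s\in(1,2]$, it takes time $O(\varepsilon^{-1-\delta})$. The constant depends only on $\varphi,\delta,s$ and $A$.*

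## 6 Lower Bounds and Verification

### 6.1 Comparison to hyperrectangle packing

The following elementary bound does not depend on how hyperrectangles are selected. It therefore applies to the algorithm of [1] under any approximate densities and any behavior of the solver.

**Theorem 3 (Cost of packing).** *Let $\varphi$ be $x_1+\dots+x_n\le1$ with $n\ge2$. Suppose that the joint density is at least $\sigma>0$ on $[0,1]^n$, and let $\varepsilon\le\sigma/(2\,n!)$. If $K$ hyperrectangles contained in $\varphi$ cover all but $\varepsilon$ of its weighted volume, then*
$$K\ge\frac12\Big(\frac{\sigma}{2\,n!\,\varepsilon}\Big)^{n-1}.$$

### 6.2 Optimality for linear formulas

**Theorem 4 (Cost of soundness).** *Let $\varphi$ be $x_1\le x_2$ and let $p$ be any density. Suppose that a deterministic algorithm returns an $\varepsilon$-enclosure whenever $p_1,p_2\le2p$. Then it makes at least $1/\varepsilon-1$ CDF queries on the input $p_1=p_2=p$.*

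In particular, an algorithm that is sound for all $2$-integrable densities needs this many queries even when both inputs happen to be standard Gaussians.

### 6.3 Verifying probabilistic postconditions

Consider a verification problem in the sense of [1], with polynomial program expressions and rational constants. The encoding of [1] turns its postcondition into a Boolean combination of inequalities between rational functions of finitely many weighted volumes. Say that the problem has *margin* $\gamma\in(0,1)$ if the postcondition remains defined, with the same truth value, whenever each volume moves within $[0,1]$ by at most $\gamma$.

**Corollary 1 (Verification time).** *Fix the formulas and postcondition of such a problem, and fix $\delta>0$. There is a deterministic verifier that never returns a wrong answer and that halts whenever the problem has some margin $\gamma>0$. It does not need to know $\gamma$. It takes time $O(\gamma^{-4-\delta})$ on $2$-integrable densities. If the formulas are separable, it takes time $O(\gamma^{-1-\delta})$ on $s$-integrable densities, for any $s\in(1,2]$.*

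The corollary makes no claim about exact ties.

## 7 Related Work

***Probabilistic program analysis.*** The problem and the CDF model are those of [1], which builds on the hyperrectangle bounds of Sankaranarayanan, Chakarov and Gulwani [22]. Bastani, Zhang and Solar-Lezama [5] verify fairness by sampling. Their method scales well, but it has a positive probability of error.

***Volume computation.*** More can be done when the measure is known in closed form. Lairez, Mezzarobba and Safey El Din [18] compute the Lebesgue volume of a fixed compact semialgebraic set in time polynomial in the number of digits. We use Lemma 2 instead because we need uniformity in parameters. Moment hierarchies give converging bounds for Lebesgue, Gaussian and exponential measures [16, 19], and rates for the Lebesgue case appear in [23]. These methods use information that finitely many CDF values do not determine.

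Deterministic constructions of $\varepsilon$-approximations [8] apply to arbitrary finite point sets, but their exponent of $1/\varepsilon$ grows with the VC dimension. Signed hypercubes were used by Arbenz, Embrechts and Puccetti [3] to compute the distribution of a sum.

***Deterministic approximate counting.*** Approximation schemes with CDF oracles are known for a single sum [20, 15]. For $k$ monotone constraints on the uniform cube, Ando and Kijima [2] treat linear constraints and Gunluk [14] treats separable convex ones, both with an exponent of $1/\varepsilon$ that grows with $k$. Chen, Ma, Mao and Zhang [9] count the solutions of one knapsack constraint in randomized time $O(n+\varepsilon^{-1-\delta})$.

These results give relative error and polynomial dependence on $n$, which Theorem 2 does not. In return, Theorem 2 has the optimal exponent for arbitrary Boolean combinations of any fixed number of constraints. De and Servedio [11] treat polynomial threshold functions in the opposite regime to ours, with $\varepsilon$ fixed and $n$ growing.

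***Techniques.*** Greedy approximation of an average in Hilbert space goes back to Maurey, Jones and Barron (see [4]) and underlies kernel herding [10]. Yin and Zhang [25] repeatedly compress sums in $L^2$ of an auxiliary measure to count configurations of spin systems deterministically. Eliminate belongs to this line of work and uses the method of conditional expectations. The ingredients specific to our setting are the Lebesgue inner products of profiles and the dyadic paths, whose boundary term keeps the error small at a cost of one binary choice per level.

Lemma 4 rests on the hashing method of Chan and Lewenstein [7] and of Fischer, Kaliciak and Polak [13]. Fischer, Jin and Xu [12] used that method for additive approximation of 3SUM counts.

***Future work.*** For arbitrary formulas and $2$-integrable densities, the best exponent lies between $1$ and $4$. A faster way to sum the inner products in Eliminate could bring it toward the sampling exponent $2$. We also do not know whether the dependence on $s$ in Theorem 1 is necessary.

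## References

[1] A. Albarghouthi, L. D'Antoni, S. Drews, A. Nori. Quantifying program bias. arXiv:1702.05437, 2017.

[2] E. Ando, S. Kijima. An FPTAS for the volume computation of 0-1 knapsack polytopes based on approximate convolution. *Algorithmica* 76, 2016.

[3] P. Arbenz, P. Embrechts, G. Puccetti. The AEP algorithm for the fast computation of the distribution of the sum of dependent random variables. arXiv:1106.2920, 2011.

[4] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[5] O. Bastani, X. Zhang, A. Solar-Lezama. Probabilistic verification of fairness properties via concentration. arXiv:1812.02573, 2018.

[6] G. Binyamini, D. Novikov. The Yomdin–Gromov algebraic lemma revisited. arXiv:2009.02082, 2020.

[7] T. M. Chan, M. Lewenstein. Clustered integer 3SUM via additive combinatorics. arXiv:1502.05204, 2015.

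[8] B. Chazelle, J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996.

[9] L. Chen, B. Ma, Y. Mao, G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

[10] Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[11] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. arXiv:1311.7178, 2013.

[12] N. Fischer, C. Jin, Y. Xu. New applications of 3SUM-counting in fine-grained complexity and pattern matching. arXiv:2410.20764, 2024.

[13] N. Fischer, P. Kaliciak, A. Polak. Deterministic 3SUM-hardness. arXiv:2310.12913, 2023.

[14] K. Gunluk. Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809, 2026.

[15] N. Halman, G. Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680, 2018.

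[16] D. Henrion, J. B. Lasserre, C. Savorgnan. Approximate volume and integration for basic semi-algebraic sets. arXiv:0807.2505, 2008.

[17] B. Kocel-Cynk, W. Pawłucki, A. Valette. $C^p$-parametrization in o-minimal structures. *Canad. Math. Bull.* 62, 2019.

[18] P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. arXiv:1904.11705, 2019.

[19] J. B. Lasserre. Computing Gaussian and exponential measures of semi-algebraic sets. arXiv:1508.06132, 2015.

[20] J. Li, T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.

[21] J. Pila, A. J. Wilkie. The rational points of a definable set. *Duke Math. J.* 133, 2006.

[22] S. Sankaranarayanan, A. Chakarov, S. Gulwani. Static analysis for probabilistic programs: inferring whole program properties from finitely many paths. *PLDI*, 2013.

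[23] C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

[24] V. Vassilevska Williams, R. Williams. Finding, minimizing, and counting weighted subgraphs. *SIAM J. Comput.* 42, 2013.

[25] Y. Yin, X. Zhang. Deterministic approximate counting beyond bounded degree. arXiv:2611.41741, 2026.

## A Proofs

We use quantifier elimination, cylindrical decomposition and semialgebraic choice. We also use the following theorem of Yomdin and Gromov, in the uniform form of [21, Section 5]; see also [6].

**Parametrization theorem.** *Let $(\Gamma_t)$ be a semialgebraic family of nonempty subsets of a fixed bounded box, each of dimension at most $k$, and let $r\ge1$. There are finitely many semialgebraic families of $C^r$ maps $\gamma_{\alpha,t}:(0,1)^k\to\Gamma_t$ whose images cover $\Gamma_t$ and whose derivatives of order at most $r$ are bounded uniformly in $t$.*

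To compute volumes we need disjoint images. Such versions are known [17], and we derive the one we use for completeness.

**Lemma 5 (Disjoint charts).** *Let $X_t\subseteq[0,1]^k$ and $H_t:X_t\to[0,1]^d$ be semialgebraic families, and let $r\ge1$. There are finitely many semialgebraic families of injective $C^r$ maps $\omega_{\alpha,t}:(0,1)^k\to X_t$, each defined for a semialgebraic set of parameters $t$, with two properties:*

- *for every $t$, the images are disjoint and cover $X_t$ up to a null set;*
- *the maps $\omega_{\alpha,t}$ and $H_t\circ\omega_{\alpha,t}$ are $C^r$, with derivatives of order at most $r$ bounded uniformly in $t$.*

### Proof of Lemma 5

We use induction on $k$, the case $k=0$ being trivial. Every construction below is uniform in $t$, which we omit from the notation.

First suppose that there is no map $H$. By cylindrical decomposition, $X$ is, up to a null set, a disjoint union of boundedly many bands
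$$\{(x',x_k):x'\in C,\ a(x')<x_k<b(x')\},\qquad 0\le a<b\le1 .$$
Apply the induction hypothesis to the map $(a,b)$ on $C$. Each resulting chart $\omega'$ gives the chart
$$(u',u_k)\mapsto\big(\omega'(u'),\ (1-u_k)\,a(\omega'(u'))+u_k\,b(\omega'(u'))\big).$$
These charts have the required properties.

For general $H$, apply the parametrization theorem to the graph of $H$, and write $\gamma_\alpha=(\pi_\alpha,H\circ\pi_\alpha)$. By semialgebraic choice, select for every $x\in X$ one pair $(\alpha,u)$ with $\pi_\alpha(u)=x$. Let $U_\alpha$ be the set of points $u$ selected with index $\alpha$. Then $\pi_\alpha$ is injective on $U_\alpha$, and the sets $\pi_\alpha(U_\alpha)$ partition $X$.

Apply the first case to each $U_\alpha$ and compose the resulting charts with $\pi_\alpha$. A $C^1$ map between open subsets of $\mathbb R^k$ sends null sets to null sets, which gives the first property. The chain rule gives the second. ∎

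### Proof of Lemma 2

Choose $r\ge2$ with $k/(r-1)<\delta$, and take the charts of Lemma 5. Their properties are first-order statements, because a semialgebraic set is null exactly when its interior is empty. The real constants that define the charts can therefore be taken algebraic, so the charts are definable over $\mathbb Q$. They can be found once and for all, together with a bound on their derivatives, by enumerating candidates and applying Tarski's decision procedure.

An injective $C^1$ map from a connected open subset of $\mathbb R^k$ to $\mathbb R^k$ either preserves or reverses orientation. Its Jacobian determinant therefore does not take both signs. By the area formula,
$$\lambda(X_t)=\sum_\alpha\Big|\int_{(0,1)^k}\det D\omega_{\alpha,t}(u)\,du\Big|,$$
where the sum is over the charts defined at $t$. Each integrand has uniformly bounded derivatives up to order $r-1$.

Divide the cube into $K^k$ equal subcubes. On each, use the product interpolatory quadrature rule with $r$ equally spaced interior nodes per axis. This rule has rational weights and is exact on polynomials of degree below $r$. By Taylor's theorem the total error is $O(K^{-(r-1)})$. Hence $O(\theta^{-k/(r-1)})$ nodes give error at most $\theta/2$.

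The condition $\det D\omega_{\alpha,t}(u)\le z$ is a fixed quantifier-free formula in $(t,u,z)$. Bisection on $z$ evaluates the integrand at a node, to within a small constant multiple of $\theta$, in time polynomial in $\ell+\log(1/\theta)$. The claimed bound follows. ∎

### Proof of Lemma 1

Replace the marginals one at a time, conditioning on the other coordinates. The resulting section is a subset of $\mathbb R$ with at most $c$ boundary points. Its indicator is a constant plus a signed sum of at most $2c$ indicators of half-lines $(-\infty,a)$ or $(-\infty,a]$. The probability of each half-line changes by at most $\eta$. Summing over the $n$ replacements gives the claim. ∎

### Proof of Lemma 3

We may assume $E>0$, since otherwise all weights vanish.

***One move.*** Let $I$ have depth $l<L$ and children $J,J'$. From the definitions,
$$
\begin{aligned}
h_{R,J}-h_{R,I}&=2^{l+1}\mathbf 1_J\,(\psi_{R\times J}-\psi_{R\times I})+2^{l+1}\mathbf 1_J\,(\psi_R-\psi_{R\times J})-\rho_{R,I}\\
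&=(\mathbf 1_J-\mathbf 1_{J'})\,\rho_{R,I}.
\end{aligned}\tag{1}
$$
The two possible increments are thus opposite, and both have norm $\|\rho_{R,I}\|$.

If $I$ contains no boundary point of $S_{v,y}$, then $\mathbf 1_S(v,\cdot,y)$ is constant on $I$. So for $x\in I$,
$$|\psi_R(x,y)-\psi_{R\times I}(y)|\le\min\Big\{1,\ \frac1{|R|}\int_R\#(I\cap\partial S_{v,y})\,dv\Big\}.$$
The square of the left side is therefore at most the second term of the minimum. Integrating over $x\in I$ and $y$, and multiplying by $4^l=|I|^{-2}$, gives
$$\|\rho_{R,I}\|^2\le b_R(I).\tag{2}$$

The number of boundary points is additive over $I=J\sqcup J'$, so $b_R(I)=\frac12(b_R(J)+b_R(J'))$. The same identity holds for $e$ by definition. Now move entry $j$ from $I$ to a child. By (1) and (2), the change in $\Phi$, averaged over the two children, is
$$w_j^2\big(\|\rho_{R_j,I}\|^2-b_{R_j}(I)\big)\le0 .$$
The better child does not increase $\Phi$. The child chosen by Eliminate therefore increases it by at most $cE/m$.

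***All moves.*** At the root, $b_R\le c$. Along the path to a uniformly random leaf, the averages $f_{I_t}$ form a martingale that ends at the value of $f$. Its increments are orthogonal, so
$$e([0,1))=\|f\|^{-2}\big((\|f\|^2-f_{I_0}^2)+\|f\|^2\big)\le2 .$$
Initially $D=0$, and hence $\Phi\le3cLE$. There are $mL$ moves, so at the end $\Phi\le4cLE$. All terms of $\Phi$ are nonnegative, which gives
$$\|D\|^2\le4cLE,\qquad\sum_jw_j^2\,e(I^j)\le4E.\tag{3}$$

***The output.*** Let $I$ be a leaf. Then $f$ is constant on $I$, while $\rho_{R,I}(\cdot,y)$ is supported on $I$ and has integral zero. So $T_f\rho_{R,I}=0$, and
$$T_fh_{R,I}=f_{I_0}\psi_{R\times I_0}+\sum_{t=1}^Lf_{I_t}\big(\psi_{R\times I_t}-\psi_{R\times I_{t-1}}\big)=\sum_{t=0}^L(f_{I_t}-f_{I_{t+1}})\,\psi_{R\times I_t}.$$
The returned list thus represents $G'=T_f(G+D)$ and has energy $E'=\|f\|^2\sum_jw_j^2e(I^j)$. Both claimed inequalities follow from (3). Each $f_I$ is a dyadic rational with $O(L)$ bits, which gives the claim about the weights.

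***Running time.*** All values $f_I$ and $e(I)$ can be tabulated exactly in time $NL^{O(1)}$. Put $d=h_{R_j,J}-h_{R_j,I}$. The difference needed for a move is
$$4w_j\langle D,d\rangle+w_j^2\Big((L-l-1)\big(b_{R_j}(J)-b_{R_j}(J')\big)+cL\big(e(J)-e(J')\big)\Big).$$
Here $D$ is a sum of at most $mL$ earlier increments $w_{j'}d'$, and $|w_jw_{j'}|\le E$. It therefore suffices to compute each $\langle d',d\rangle$, and the two values of $b_{R_j}$, to within $1/(10m^2L)$.

By (1), every increment is a combination, with coefficients of size at most $N$, of four functions of the forms $\mathbf 1_J(x)\psi_R(x,y)$ and $\mathbf 1_J(x)\psi_{R\times I}(y)$. The inner product of two such functions is a normalized volume. For instance,
$$\langle\mathbf 1_J\psi_R,\ \mathbf 1_K\psi_{R'}\rangle=\frac{\lambda\{(v,v',x,y):v\in R,\ v'\in R',\ x\in J\cap K,\ (v,x,y)\in S,\ (v',x,y)\in S\}}{|R|\,|R'|}.$$
Replacing $\psi_R$ by $\psi_{R\times I}$ adds one variable ranging over $I$, which takes the place of $x$ in the corresponding membership condition. It also adds a factor $|I|$ to the denominator. Likewise,
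$$b_R(J)=\frac1{|R|\,|J|}\sum_{a=1}^c\lambda\big\{(v,y):v\in R,\ \#(J\cap\partial S_{v,y})\ge a\big\}.$$

All these sets belong to finitely many semialgebraic families that depend only on $S$. Their parameters are interval endpoints, which have $O(L)$ bits. All denominators are at least $N^{-2n}$. The volumes are thus needed to precision $(mN)^{-O(n)}$.

Apply Lemma 2 with an exponent that is small enough in terms of $\delta$ and $n$. Each volume then costs $O((mN)^{\delta/2})$, and there are $O(m^2L^2)$ of them. ∎

### Proof of Theorem 1

***Termination.*** After rounding, each $\tilde F_{i,a}$ is within $1/N$ of the CDF of $q_i$ at $a/N$. Clipping and running maxima preserve this, because that CDF is monotone with values in $[0,1]$. Hence $f_i$ is both a grid function and a probability density. It also satisfies
$$f_i\le\bar q_i+2,\tag{4}$$
where $\bar q_i$ is obtained by averaging $q_i$ on each leaf.

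By (4), $(1+\max f_i)/N$ is at most $3/N$ plus the largest $q_i$-mass of a leaf. This tends to zero for every density, so Step 1 halts. The remaining steps are finite.

***Soundness.*** On the leaf $[a/N,(a+1)/N)$, the CDF of $f_i$ lies between $\tilde F_{i,a}$ and $\tilde F_{i,a+1}$. The CDF of $q_i$ lies in the same range widened by $1/N$ at each end. The two CDFs therefore differ by at most $(1+\max f_i)/N\le\varepsilon/(8cn)$. By Lemma 1,
$$\Big|\operatorname{vol}(\varphi,\mathcal D)-\int_S\prod_if_i\Big|\le\frac\varepsilon4 .\tag{5}$$

We claim that each estimate in Step 3 has error at most $\theta$. This is clear if $\int g\le\theta$. Otherwise all the $g_i$ are nonzero. Let $G_i$ and $E_i$ be the represented function and the energy after $i$ eliminations, so that $G_0=\mathbf 1_S$ and $E_0=1/m_0$. Lemma 3 gives
$$E_i\le\frac{4^i}{m_0}\prod_{t\le i}\|g_t\|^2,\qquad
\|G_i-T_{g_i}G_{i-1}\|\le2^i\sqrt{\frac{cL}{m_0}}\,\prod_{t\le i}\|g_t\|.$$
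We have $\int_Sg=T_{g_n}\cdots T_{g_1}G_0$, and each $T_{g_t}$ has norm at most $\|g_t\|$. Telescoping yields
$$\Big|G_n-\int_Sg\Big|\le\sum_{i=1}^n2^i\sqrt{\frac{cL}{m_0}}\,\|g\|\le\frac\theta2 .$$
Evaluating $G_n$ adds at most $\theta/2$, which proves the claim.

There are $(L+1)^n$ estimates, so their total error is at most $\varepsilon/4$. Together with (5), this proves (a).

***Rate.*** Suppose that $\mathcal D$ is $s$-integrable, so that $\|q_i\|_s=O(1)$. By Hölder's inequality, a leaf has $q_i$-mass $O(N^{-(s-1)/s})$. Since $s/(s-1)=2\kappa$, Step 1 ends with $N=O(\varepsilon^{-2\kappa})$. By (4) and Jensen's inequality, $\|f_i\|_s=O(1)$.

Consider a product $g$ with mass $\mu=\int g>\theta$, and put $a=2^{t_1+\dots+t_n}$. On its support, $a\le g<2^na$. Hence
$$a^{s-1}\mu\le\int g^s\le\prod_i\|f_i\|_s^s=O(1).$$
It follows that
$$\|g\|^2\le2^na\mu=O\big(\mu^{1-1/(s-1)}\big)=O\big(\theta^{1-1/(s-1)}\big),$$
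where the last step uses $s\le2$ and $\mu>\theta$. Therefore $m_0=O(L\theta^{-2\kappa})$.

Every list has length $m\le m_0(L+1)^n$. Thus $m$, $N$ and $1/\theta$ are all $O(\varepsilon^{-2\kappa})$ up to factors polynomial in $\log(1/\varepsilon)$. There are at most $n(L+1)^n$ calls to Eliminate. By Lemma 3 with exponent $\delta/8$, they take total time $O(\varepsilon^{-(4+\delta)\kappa})$.

In a final list, $|w_j|\le N^n$ and $|R_j|\ge N^{-n}$. Evaluating it requires $m$ volumes to precision $\theta/(2mN^{2n})$. By Lemma 2 with a small enough exponent, this is within the same bound. Steps 1 and 2 take time $NL^{O(1)}$. This proves (b). ∎

### Proof of Lemma 4

For a positive integer $M$, put $\pi(M)=\Pr[M\text{ divides }Z,\ Z\ne0]$. Then
$$\Pr[M\text{ divides }Z]=\Pr[Z=0]+\pi(M).\tag{6}$$
The left side can be computed exactly. Reduce the lists modulo $M$ and perform $n-1$ cyclic convolutions of integer vectors whose entries are at most $N^n$. With fast integer multiplication this takes time $(N+M)(B+\log(NM))^{O(1)}$.

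Let $t=\lceil\eta^{-1/r}\rceil$, and let $\mathcal P$ consist of the first $Bt$ primes. If $Z$ is a nonzero multiple of $M$, then $Z/M$ has at most $B$ distinct prime factors. Hence
$$\sum_{p\in\mathcal P}\pi(Mp)\le B\,\pi(M),$$
and some $p\in\mathcal P$ has $\pi(Mp)\le\pi(M)/t$. By (6), a prime that minimizes $\Pr[Mp\text{ divides }Z]$ has this property.

Start from $M=1$ and multiply by such a prime $r$ times. At the end $\pi(M)\le t^{-r}\le\eta$, so the left side of (6) is the required estimate.

The primes in $\mathcal P$ are $O(Bt\log(2Bt))$, and $t^r\le2^r/\eta$. Every modulus tried is therefore at most $\eta^{-1}(B+\log(1/\eta))^{O(1)}$. We try $rBt$ moduli, which gives the time bound. ∎

### Proof of Theorem 2

***Quantiles.*** Let $N$ be the least power of two with $N\ge16cn/\varepsilon$. Let $\beta\ge1$ be the least integer such that every $p_i$ gives mass at most $1/(8N)$ both to the complement of $[-2^\beta,2^\beta]$ and to each interval of length $2^{-\beta}$. This number is finite for all densities, and the algorithm does not need to know it.

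Fix $i$, write $F=F_i$, and make all queries to precision $1/(8N)$. Starting from $a=1$, double $a$ until the answer at $-a$ is at most $1/(4N)$ and the answer at $a$ is at least $1-1/(4N)$. This happens by $a=2^\beta$. Every target $z_j=(j-\frac12)/N$, for $1\le j\le N$, then lies strictly between $F(-a)$ and $F(a)$.

For each $j$, bisect $[-a,a]$. Stop at a midpoint if the answer there is within $1/(2N)$ of $z_j$. Otherwise the answer determines the sign of $F-z_j$ at the midpoint, and we keep the half that brackets $z_j$. The search stops at the latest when the interval has length $2^{-\beta}$. It returns a point
$$\xi_j\in2^{-\beta-1}\mathbb Z\cap[-2^\beta,2^\beta]\quad\text{with}\quad|F(\xi_j)-z_j|\le1/N .$$

If $\xi_j\le x$, then $j\le NF(x)+\frac32$. If $j<NF(x)-\frac12$, then $F(\xi_j)<F(x)$ and so $\xi_j<x$. The CDF of the uniform distribution on the list $(\xi_j)$ is therefore within $2/N$ of $F$. By Lemma 1, replacing every marginal in this way changes the probability of $\varphi$ by at most $\varepsilon/4$. From now on we use the discrete marginals.

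***From inequalities to equations.*** Let $\varphi$ have $k$ atoms in the form of Definition 4. After clearing denominators, each atom reads $V\ge0$, where $V=\sum_iY_i$. Here $Y_i$ is an integer that depends only on $x_i$, and $|Y_i|<2^B$ with $B=O(\beta)$. Put
$$V_l=\sum_i\lfloor Y_i/2^l\rfloor,\qquad 0\le l\le B .$$
Then $V_0=V$, $V_B\le0$, and $0\le V_l-2V_{l+1}\le n$. In particular, $V_{l+1}\ge0$ implies $V_l\ge0$.

The event $V\ge0$ is therefore the disjoint union of the event $V_B=0$ and the events $V_l\ge0>V_{l+1}$ for $l<B$. In the latter events $0\le V_l<n$ and $-n\le V_{l+1}<0$, so the pair $(V_l,V_{l+1})$ takes at most $n^2$ values. Each atom is thus a disjoint union of $O(B)$ systems of at most two equations. Each equation sets to zero a sum of $n$ integer terms, the $i$th depending only on $x_i$.

The indicator of $\varphi$ is a fixed multilinear polynomial, with integer coefficients, in the indicators of its atoms. Expanding it writes $\Pr[\varphi]$ as an integer combination of probabilities of systems of at most $2k$ equations. The absolute values of the coefficients sum to at most some $K=O(B^k)$, with $K\ge1$.

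Consider one system $U_0=\dots=U_{d-1}=0$. Choose an integer $W=2^{O(B)}$ that always exceeds every $|U_j|$. The system is equivalent to the single equation $\sum_jW^jU_j=0$, since in that equation the first nonzero $U_j$ would have to be divisible by $W$. The left side is a sum of $n$ independent integers with $O(B)$ bits each.

Apply Lemma 4 to each such equation, with $\eta=\varepsilon/(4K)$ and $r>1/\delta$. Including the discretization, the total error is at most $\varepsilon/2$. This gives an $\varepsilon$-enclosure for all densities, in time
$$\varepsilon^{-1-1/r}\big(\beta+\log(1/\varepsilon)\big)^{O(1)}.$$

***Rate.*** The map $\tau$ sends the complement of $[-2^j,2^j]$, and also any interval of length $2^{-j}$, to a set of Lebesgue measure at most $2^{-j}$. By Hölder's inequality, such a set has $q_i$-mass at most $\|q_i\|_s\,2^{-j(s-1)/s}$. For $s$-integrable densities this gives $\beta=O(\log(1/\varepsilon))$, so the time is $O(\varepsilon^{-1-\delta})$. ∎

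### Proof of Theorem 3

Put $t=2\,n!\,\varepsilon/\sigma\le1$. The slab $\{x\in[0,1]^n:1-t\le\sum_ix_i\le1\}$ has Lebesgue measure
$$\frac{1-(1-t)^n}{n!}\ge\frac t{n!}.$$

A nonempty hyperrectangle contained in $\varphi$, even an unbounded one, has a finite upper corner $u$ with $\sum_iu_i\le1$. Its points in the slab satisfy $x\le u$ and $\sum_i(u_i-x_i)\le t$. They therefore form a set of measure at most $t^n/n!$.

The uncovered weight is thus at least $\sigma(t-Kt^n)/n!$. By assumption it is at most $\varepsilon=\sigma t/(2\,n!)$. Hence $K\ge t^{1-n}/2$. ∎

### Proof of Theorem 4

Suppose that a run on $(p,p)$ makes $Q$ queries. The queried points cut $\mathbb R$ into at most $Q+1$ intervals, with $p$-masses $\mu_j$. Split each interval into a left part and a right part of equal mass. Let $p^-$ equal $2p$ on the left parts and zero elsewhere. Let $p^+$ equal $2p$ on the right parts and zero elsewhere.

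The CDFs of $p^-$, $p^+$ and $p$ agree at every queried point. The same run is therefore valid for $(p^-,p^+)$ and for $(p^+,p^-)$, and its output must contain both weighted volumes.

Outcomes in which the variables fall in different intervals contribute equally to the two volumes. When they fall in the same interval, $x_1\le x_2$ holds almost surely for the first input and fails almost surely for the second. Hence
$$\varepsilon\ge\sum_j\mu_j^2\ge\frac1{Q+1}.\qquad∎$$

### Proof of Corollary 1

For $\varepsilon=\frac12,\frac14,\dots$, compute an $\varepsilon$-enclosure of each weighted volume and intersect it with $[0,1]$. Stop when the postcondition is defined and has a constant truth value on the product of these intervals, and return that value. By quantifier elimination, this test is a fixed quantifier-free formula in the endpoints.

The product contains the true vector of volumes, so any answer returned is correct. The test succeeds once $\varepsilon\le\gamma$. Summing the bounds of Theorem 1 or Theorem 2 over the geometric sequence of values of $\varepsilon$ gives the stated times. ∎
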